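# Optimal Mixedness Testing with Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixedness testing, one receives copies of an $N$-qubit state $\rho$ and must decide whether it is maximally mixed or $\varepsilon$-far from maximally mixed in trace norm. Acharya, Dharmavarapu, Liu and Yu showed that single-qubit measurements need $\sqrt{10}^N/\varepsilon^2$ copies, up to factors polynomial in $N$. We show that the copy complexity of randomized non-adaptive single-qubit testing is
$$\Theta\big(\sqrt{10}^N(\log N)^{3/2}/\varepsilon^2\big),$$
and that Pauli measurements attain it. Adaptivity provably helps. If the basis of a qubit may depend on the outcomes of earlier qubits, the complexity is $\Theta(\sqrt{10}^N/\varepsilon^2)$, and no adaptive scheme of separable measurements does better. For fixed single-qubit measurements the complexity is $\Theta(\sqrt{28}^N/\varepsilon^2)$, which closes an exponential gap.

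## 1 Introduction

*State certification* asks whether an unknown state equals a given target or is far from it. Its most studied case is *mixedness testing*, where the target is $\rho_{\rm mm}=\mathbb I/d$ and $d=2^N$. Entangled measurements solve this problem with $\Theta(2^N/\varepsilon^2)$ copies [OW15, BOW19]. Single-copy measurements need $\Theta(\sqrt8^N/\varepsilon^2)$ copies, whether or not they are adaptive [BCL20, CLHL22].

Both optimal protocols entangle many qubits, which motivates measuring each qubit separately. For this setting, Acharya, Dharmavarapu, Liu and Yu [ADLY26a] proved the rate $\tilde\Theta(\sqrt{10}^N/\varepsilon^2)$. The hidden factor is $N^5$ in their upper bound and $N^{-1/4}$ in their lower bound. Their result therefore leaves open both the order of the complexity and whether adaptivity changes it.

We determine the order for non-adaptive schemes and for fully adaptive schemes, and the two differ by a factor $(\log N)^{3/2}$. We also determine it for schemes without shared randomness, where the known bounds were exponentially far apart.

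### 1.1 Problem Setup

A tester uses at most $n$ copies. It must accept $\rho_{\rm mm}$, and reject every $\rho$ with $\|\rho-\rho_{\rm mm}\|_1\ge\varepsilon$, each with probability at least $2/3$. A *single-qubit measurement* of a copy is a tensor product of $N$ one-qubit POVMs. All POVMs have finitely many outcomes. We distinguish four ways to choose the measurements.

**Qubit-wise adaptive.** The POVM on each qubit may depend on a random seed and on all earlier outcomes, including those from the same copy. The resulting POVM on a copy is *separable*: its elements are nonnegative combinations of pure product projectors.

**Copy-wise adaptive.** Each copy receives a single-qubit measurement that depends on the seed and on the outcomes from earlier copies. This is the adaptive model of [ADLY26a].

**Randomized, non-adaptive.** All $n$ single-qubit measurements are functions of the seed.

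**Fixed.** The $n$ single-qubit measurements are deterministic.

Throughout, $0<\varepsilon\le1/100$ and $N$ exceeds a large absolute constant. All implied constants and $o(1)$ terms are uniform in $\varepsilon$. No constants have been optimized.

### 1.2 Results and Contributions

The main result settles the non-adaptive problem.

**Theorem 1.1 (Randomized Single-Qubit Mixedness Testing).** *The copy complexity of randomized non-adaptive single-qubit mixedness testing is*
$$n=\Theta\left(\frac{\sqrt{10}^N(\log N)^{3/2}}{\varepsilon^2}\right).$$
*The upper bound uses Pauli basis measurements.*

Either kind of adaptivity beats this rate, in contrast with unrestricted single-copy measurements.

**Theorem 1.2 (Adaptive Single-Qubit Mixedness Testing).**

1. *Copy-wise adaptive Pauli measurements test mixedness with $O(\sqrt{10}^N\log N/\varepsilon^2)$ copies.*
2. *Qubit-wise adaptive Pauli measurements test mixedness with $O(\sqrt{10}^N/\varepsilon^2)$ copies.*
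3. *Every tester that applies an adaptively chosen separable POVM to each copy needs $\Omega(\sqrt{10}^N/\varepsilon^2)$ copies.*

The tester in part 2 needs no adaptivity between copies. Within a copy, it measures $O(\log N)$ qubits and then chooses the bases of the rest.

**Theorem 1.3 (Fixed Single-Qubit Mixedness Testing).** *The copy complexity with fixed single-qubit measurements is $\Theta(\sqrt{28}^N/\varepsilon^2)$. The upper bound uses Pauli basis measurements.*

Majority voting reduces the error of each tester to $\delta$ at a factor $O(\log(1/\delta))$ in copies. Table 1 compares the bounds. A factor $\log N$ remains open in the copy-wise adaptive model.

| Scheme | [ADLY26a] | This paper |
|---|---|---|
| Qubit-wise adaptive | $O(N^5\sqrt{10}^N)$ | $\Theta(\sqrt{10}^N)$ |
| Copy-wise adaptive | $\Omega(N^{-1/4}\sqrt{10}^N)$, $O(N^5\sqrt{10}^N)$ | $\Omega(\sqrt{10}^N)$, $O(\sqrt{10}^N\log N)$ |
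| Randomized | $\Omega(N^{-1/4}\sqrt{10}^N)$, $O(N^5\sqrt{10}^N)$ | $\Theta(\sqrt{10}^N\log^{3/2}N)$ |
| Fixed | $\Omega(\sqrt{27}^N)$ for Pauli bases, $O(\sqrt{30}^N)$ | $\Theta(\sqrt{28}^N)$ |

*Table 1: Copy complexity, with the common factor $1/\varepsilon^2$ omitted.*

### 1.3 Related Work

**Quantum state certification.** The closest work is [ADLY26a]. We take from it the notion of Pauli influence and the search over bases by Levin's work investment strategy [Lev85, Gol14], which Yu [Yu23] had applied to Pauli observables. Liu and Acharya [LA24a, LA24b] introduced the measurement information channel and the idea of perturbing along its least informative eigenvectors. Adaptivity within a copy is known to help in certifying pure states [GHO25].

**Estimation of state properties.** Our basic statistics are known purity estimators, based on local randomized measurements [EFH+23] and on classical shadows [HKP20]. Their worst-case variances are studied in [HWX26, ADLY26b]. The latter paper uses hypercontractivity, a relative of the entropy inequality in Appendix A.

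**Statistical techniques.** Gaussian priors for mixedness testing appear in [CLHL22]; see also [LW26]. Bounding an adaptive transcript through posterior means follows [ACL+22, ADLY26a], and Fisher information bounds for adaptive measurements appear in [KLMR26], among others. The truncated second moment method is classical [IS03]. Abandoning a basis after a few silent runs is borrowed from the most biased coin problem [CK14].

## 2 Technical Overview

This section is informal. Write $n_0=\sqrt{10}^N/\varepsilon^2$.

### 2.1 Only Logarithmically Many Scales Matter

Each Pauli basis $P$ has a normalized influence $L(P)$, whose average over $P$ is one. A weighted collision statistic detects a basis with $L(P)\ge s$ from $O(n_0/s)$ copies. If the influence sits on a $1/s$ fraction of the bases, trying $O(s)$ bases costs $O(n_0)$ in total. However, $s$ is unknown and has order $N$ possible dyadic scales.

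We show that all but $O(\log N)$ scales can be handled together. The influence is a sum over subsets $S$ of the qubits, and terms with $i\notin S$ do not depend on $P_i$. Hence, if $L$ varies strongly with $P_i$, so does the share of the influence carried by sets that contain $i$. A logarithmic Sobolev inequality then shows that concentrated influence must be carried by a biased family of sets. Reweighting the statistic toward that family gains a power of $s$. Searching over all biases costs only a power of $N$.

### 2.2 Why $(\log N)^{3/2}$?

Each of the remaining $\Theta(\log N)$ scales costs $n_0$ copies. A non-adaptive tester must also avoid false alarms on polynomially many bases, which requires a signal of $\sqrt{\log N}$ standard deviations.

The lower bound shows that both costs are necessary. We perturb $\rho_{\rm mm}$ by a Gaussian whose covariance is slightly tilted on a random number of qubits. The logarithm of the influence then behaves like a random walk stopped at a random time. Its scale is spread over $\Theta(\log N)$ values, while the tilt is too weak to be found by searching.

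### 2.3 Using Outcomes to Select Bases

Measure $k$ qubits first, and let each of the $6^k$ pairs of bases and outcomes select its own basis for the other qubits. This explores $6^k$ bases at total cost about $3^k\sqrt{10}^{N-k}/\varepsilon^2$. Since $3<\sqrt{10}$, the costs of the scales now form a convergent series.

## 3 Preliminaries

### 3.1 Pauli coefficients

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal Q$ be the set of non-identity Pauli strings, and let $|Q|$ be the size of the support of $Q$. Every state can be written as
$$\rho_\alpha=\frac{\mathbb I+\Delta_\alpha}{d},\qquad \Delta_\alpha=\sum_{Q\in\mathcal Q}\alpha_QQ .$$
Put $A=\|\alpha\|^2$. By Cauchy–Schwarz, an $\varepsilon$-far state has $A\ge\varepsilon^2$.

For a basis $P\in\{X,Y,Z\}^N$ and a set $S\subseteq[N]$, let $P^S$ equal $P$ on $S$ and the identity elsewhere. Set $\alpha_P(S)=\alpha_{P^S}$, with the convention $\alpha_P(\emptyset)=0$. Measuring in $P$ gives an outcome $x\in\{\pm1\}^N$. For $S\neq\emptyset$, the parity $\chi_S(x)=\prod_{i\in S}x_i$ has mean $\alpha_P(S)$. Expectations over $P$ are uniform.

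### 3.2 Two testing tools

Let $\hat y,\hat y'$ be i.i.d. vectors computed from two batches of $m$ copies, with mean $y$ and covariance $\Sigma$. For a diagonal matrix $D\succeq0$, put
$$W=\langle\hat y,D\hat y'\rangle,\qquad \mu=\langle y,Dy\rangle,\qquad \gamma=\|D^{1/2}\Sigma D^{1/2}\|_F .$$
The *test at level $s$* raises an alarm if $W\ge s\varepsilon^2/2$.

**Lemma 3.1 (Quadratic Test).** *Suppose $\gamma\le\Gamma(1+\sqrt A)/m$ and $m\ge2000\,\Gamma/(s\varepsilon^2)$. If $A=\mu=0$, the alarm probability is at most $0.01$. If $A\ge\varepsilon^2$ and $\mu\ge sA$, it is at least $0.99$.*

*Proof.* We have $\mathbb EW=\mu$ and $\operatorname{Var}W=2\langle Dy,\Sigma Dy\rangle+\gamma^2\le2\mu\gamma+\gamma^2$. In the first case, $\gamma\le s\varepsilon^2/2000$. In the second, $\varepsilon^2(1+\sqrt A)\le2A$ gives $\gamma\le\mu/1000$. Chebyshev's inequality proves both claims. ∎

To bound $\gamma$, we may replace $\Sigma$ by any larger matrix in the semidefinite order. By Hoeffding's inequality, a majority of $r$ independent runs errs with probability at most $e^{-r/4}$.

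**Lemma 3.2 (Work Investment).** *Let $\xi\ge0$ be random and $J\ge0$ an integer. If $\mathbb E\min\{\xi,2^J\}\ge1/2$, then*
$$\sum_{i=0}^{J+1}2^i\Pr[\xi\ge2^{i-2}]\ge1 .$$
*Consequently, if $4\cdot2^i$ independent samples are drawn at each level $i$, then with probability at least $1-e^{-4}$ some sample at some level $i$ is at least $2^{i-2}$.*

*Proof.* Use $\frac12\le\int_0^{2^J}\Pr[\xi\ge x]\,dx\le\frac14+\sum_{i=0}^{J+1}2^{i-2}\Pr[\xi\ge2^{i-2}]$, and then $1-p\le e^{-p}$. ∎

## 4 Algorithms for Pauli Mixedness Testing

### 4.1 Fixed Pauli Measurements

We pool the data from all bases before forming the quadratic statistic.

*Proof of the upper bound in Theorem 1.3.* Divide a batch of $m$ copies equally among the $3^N$ bases. For an outcome $x$ in basis $P$, define $\psi\in\mathbb R^{\mathcal Q}$ by $\psi_{P^S}=3^{|S|}\chi_S(x)$, with all other entries zero. The batch average $\hat y$ has mean $\alpha$ and covariance at most $M/m$, where $M=\mathbb E_P\mathbb E_x\psi\psi^\top$.

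Let $Q,Q'$ have supports $S,S'$. If they agree on $S\cap S'$, then $M_{QQ'}=3^{|S\cap S'|}\operatorname{Tr}(\rho QQ')$. Otherwise the entry is zero.

Group the squared entries by the Pauli string $R=QQ'$. A coordinate with $R_i=\mathbb I$ contributes a factor $1+3\cdot9=28$, and any other coordinate contributes a factor $2$. Hence
$$\|M\|_F^2\le\sum_{R\in\mathcal Q\cup\{\mathbb I\}}28^{N-|R|}2^{|R|}\operatorname{Tr}(\rho R)^2\le28^N(1+A).$$
Apply Lemma 3.1 with $D=I$, $s=1$ and $\Gamma=\sqrt{28}^N$, rounding $m$ up to a multiple of $3^N$. ∎

### 4.2 Randomized Pauli Measurements

**Weighted influence.** For nonnegative weights $w=(w_S)_{S\subseteq[N]}$ with $\|w\|^2\le10^N$, and for $A>0$, define
$$L_w(P)=\frac1A\sum_Sw_S\,\alpha_P(S)^2 .$$
The procedure $\mathtt{Check}(P,w,s)$ measures two batches of $m=\lceil2000n_0/s\rceil$ copies in basis $P$. It runs the test at level $s$ on the empirical means of $(\chi_S)_{S\ne\emptyset}$, with $D=\operatorname{diag}(w)$. Since $\chi_S\chi_{S'}=\chi_{S\triangle S'}$,
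$$m^2\gamma^2\le\sum_U(\mathbb E\chi_U)^2\sum_Sw_Sw_{S\triangle U}\le10^N(1+A).$$
By Lemma 3.1, its alarm probability is at most $0.01$ on $\rho_{\rm mm}$. It is at least $0.99$ if $A\ge\varepsilon^2$ and $L_w(P)\ge s$.

Let $\mathcal W$ consist of $w^\circ_S=1.5^N1.8^{|S|}$ and of the weights
$$w^t_S=3^{|S|}\exp\big(2\langle t,\mathbf 1_S-0.9\cdot\mathbf 1\rangle-\|t\|^2\big),\qquad t\in\big(\tfrac1N\mathbb Z\cap[-1,1]\big)^N .$$
These satisfy the norm constraint. First, $\|w^\circ\|^2=9.54^N$. Second, under the law $9^{|S|}/10^N$ the coordinates of $\mathbf 1_S$ are independent Bernoulli$(0.9)$ variables, so Hoeffding's lemma gives $\|w^t\|^2\le10^N$.

Write $L=L_{w^0}$, where $w^0_S=3^{|S|}$. This is the Pauli influence of [ADLY26a] divided by $A$. A string $Q$ occurs as some $P^S$ with probability $3^{-|Q|}$, so $\mathbb EL=1$. Put
$$L^*=\max_{w\in\mathcal W}L_w,\qquad J=\lceil5000\log_2N\rceil .$$
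The next two lemmas are proved in Appendix A.

**Lemma 4.1 (Influence Dichotomy).** *Every $\rho\ne\rho_{\rm mm}$ satisfies at least one of the following.*

*(a) $\mathbb EL^*\ge N^3$.*

*(b) $\mathbb E\min\{L,2^J\}\ge1/2$ and $\sum_Q0.6^{|Q|}\alpha_Q^2\le N^3(2/3)^NA$.*

**Lemma 4.2 (Null Tail).** *Let $s\le2^J$, and run $\mathtt{Check}(P,w^0,s)$ with the larger batch size $m=\lceil2000\sqrt J\,n_0/s\rceil$. On $\rho_{\rm mm}$, its alarm probability is at most $e^{-J}+2\cdot0.82^N$.*

**Detecting concentrated influence.** The following non-adaptive procedure handles case (a).

> $\mathtt{Scan}$. For $i=0,\dots,\lceil N\log_23\rceil+1$, draw $4\cdot2^i$ uniform bases. For each drawn $P$ and each $w\in\mathcal W$, take the majority of $N^2$ runs of $\mathtt{Check}(P,w,2^{i-2}N^3)$. Use the same measurement outcomes for all $w$. Reject if any majority is an alarm.

**Lemma 4.3.** *$\mathtt{Scan}$ uses $O(n_0)$ copies. It rejects $\rho_{\rm mm}$ with probability $o(1)$, and rejects an $\varepsilon$-far state in case (a) with probability at least $0.9$.*

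*Proof.* The number of copies is
$$O\Big(N^2\sum_i2^i\Big(1+\frac{n_0}{2^iN^3}\Big)\Big)=O(N^23^N+n_0)=O(n_0).$$
There are $e^{O(N\log N)}$ majorities, each with null error at most $e^{-N^2/4}$. In case (a), apply Lemma 3.2 to $L^*/\mathbb EL^*$, which has mean one and is at most $3^N$. With probability at least $1-e^{-4}$, some basis at some level $i$ has $L^*(P)\ge2^{i-2}N^3$. The corresponding majority then raises an alarm with probability $1-o(1)$. ∎

*Proof of the upper bound in Theorem 1.1.* Run $\mathtt{Scan}$. In addition, for $i=0,\dots,J+1$, draw $4\cdot2^i$ bases and apply the test of Lemma 4.2 to each, with $s=2^{i-2}$. Reject on any alarm.

The total cost is $O(J^{3/2}n_0)$. On $\rho_{\rm mm}$, the additional tests reject with probability at most $16\cdot2^J(e^{-J}+2\cdot0.82^N)=o(1)$. A far state in case (a) is rejected by $\mathtt{Scan}$. A far state in case (b) is rejected with probability at least $0.99(1-e^{-4})$, by Lemmas 3.1 and 3.2. ∎

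### 4.3 Adaptive Pauli Measurements

Both adaptive testers also run $\mathtt{Scan}$. It therefore suffices to distinguish $\rho_{\rm mm}$ from far states in case (b).

*Proof of Theorem 1.2, part 1.* Draw $4\cdot2^i$ bases for each $i=0,\dots,J+1$, and process them in turn. For a basis at level $i$, repeat $\mathtt{Check}(P,w^0,2^{i-2})$ until its silent runs outnumber its alarms.

On $\rho_{\rm mm}$, each basis takes at most $1/0.98$ runs in expectation. The expected total cost is thus at most an explicit $T=O(Jn_0)$. Reject if the process would exceed $20T$ copies, and accept otherwise. The null error of this stage is at most $0.05$.

For a far state in case (b), with probability at least $1-e^{-4}$ some drawn basis has $L(P)\ge2^{i-2}$. By the gambler's ruin formula, its repetitions terminate with probability at most $1/99$. If they do not terminate, the budget is exhausted and the tester rejects. ∎

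*Proof of Theorem 1.2, part 2.*

**Testing one branch.** Fix $k\le J$, a basis $P$, and $z\in\{\pm1\}^k$. For every $S\subseteq[N]\setminus[k]$, including the empty set, put
$$\psi_S(x)=2^k\,\mathbb 1\{x_{[k]}=z\}\,\chi_S(x),\qquad \beta(S)=\sum_{U\subseteq[k]}\chi_U(z)\,\alpha_P(U\cup S).$$
Expanding the indicator in parities gives $\mathbb E\psi_S=\beta(S)+\mathbb 1\{S=\emptyset\}$. We apply Lemma 3.1 to the empirical means of $\psi_S-\mathbb 1\{S=\emptyset\}$, with weights $3^{|S|}$.

Since $\psi_S\psi_{S'}=2^k\psi_{S\triangle S'}$,
$$m^2\gamma^2\le4^k10^{N-k}\sum_S0.6^{|S|}(\mathbb E\psi_S)^2 .$$
By Cauchy–Schwarz, case (b) and $k=O(\log N)$,
$$\sum_S0.6^{|S|}\beta(S)^2\le(10/3)^k\sum_Q0.6^{|Q|}\alpha_Q^2\le A .$$
So we may take $\Gamma=2^k\sqrt{10}^{N-k}$, both in case (b) and on $\rho_{\rm mm}$.

The mean of the statistic is $\mu=\sum_S3^{|S|}\beta(S)^2$. Define $\xi_k(P,z)=3^k\mu/A$. Parseval's identity gives, for uniform $z$,
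$$\mathbb E_z\,\xi_k(P,z)=\frac1A\sum_{U,S}3^{k+|S|}\alpha_P(U\cup S)^2\ge L(P).\tag{1}$$

**The protocol.** For $i=0,\dots,J+1$, set $k=\lfloor i/3\rfloor$, so that $6^k\le2^i$. For $r=0,\dots,k+1$, set
$$q=\lceil4\cdot2^{i+r}/6^k\rceil\le5\cdot2^{i+r}/6^k .$$
For each basis of the first $k$ qubits, draw $q$ independent tables. A table assigns to each $z\in\{\pm1\}^k$ an independent uniform basis of the other qubits.

Each table defines a measurement: measure the first $k$ qubits, observe $z$, and measure the rest in the basis assigned to $z$. The vector $\psi$ of branch $z$ vanishes on all other branches. Its law is therefore the same as under the ordinary Pauli basis $P$ of that branch.

For each table, test all $2^k$ branches on the same outcomes, at level $s=3^{-k}2^{i+r-4}$. Take the majority of $50(i+1)$ runs, and reject if any majority is an alarm.

**Correctness.** Level $i$ has at most $20\cdot4^i$ majorities. The null error is thus at most $\sum_i20\cdot4^ie^{-12(i+1)}<0.01$.

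Now take a far state in case (b). For each $P$ with $L(P)\ge2^{i-2}$, apply Lemma 3.2 to $\xi_k/\mathbb E_z\xi_k$, which is at most $2^k$. Using (1), and then Lemma 3.2 for $L$,
$$\sum_{i,r}2^{i+r}\Pr_{P,z}\big[\xi_{\lfloor i/3\rfloor}\ge2^{i+r-4}\big]\ge\sum_i2^i\Pr[L\ge2^{i-2}]\ge1 .$$
So the expected number of table entries with $\mu\ge sA$ is at least $4$. The entries are independent, so such an entry exists with probability at least $1-e^{-4}$. It causes rejection with probability at least $0.99$.

**Cost.** The batch size is $m=O(6^k10^{-k/2}2^{-i-r}n_0)$. Rounding is harmless because $i,r,k=O(\log N)$. The pair $(i,r)$ therefore costs
$$O\big((i+1)3^kqm\big)=O\big((i+1)(3/\sqrt{10})^kn_0\big).$$
The sum over $r\le k+1$ and over $i$ is $O(n_0)$. ∎

## 5 Mixedness Testing Lower Bounds

Each lower bound uses a prior that does not depend on the tester's seed and that puts mass $1-o(1)$ on $\varepsilon$-far states. It suffices to show that, for every fixed seed, the transcript laws under this prior and under $\rho_{\rm mm}$ are within $1/4$ in total variation.

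### 5.1 A Gaussian Framework

**Measurements.** Refining a POVM only helps the tester. We may therefore assume that the elements of a separable POVM are $d\,p_x|\varphi_x\rangle\langle\varphi_x|$, with $\varphi_x$ a pure product state. If $\varphi_x$ has Bloch vectors $u_1,\dots,u_N$, put
$$\phi_x=\Big[\bigotimes_i(1,u_i)\Big]_\circ\in\mathbb R^{\mathcal Q}.$$
Here $[\cdot]_\circ$ deletes the identity coordinate of a vector, or the identity row and column of a matrix. The outcome probability on $\rho_\alpha$ is $p_x(1+\langle\alpha,\phi_x\rangle)$, and $\mathbb E_p\phi=0$.

The matrix $\mathcal L=\mathbb E_p\phi\phi^\top$ represents the measurement information channel. It satisfies $\mathcal L\preceq I$, because
$$\mathbb E_p\langle\varphi|\Delta_\alpha|\varphi\rangle^2\le\mathbb E_p\langle\varphi|\Delta_\alpha^2|\varphi\rangle=\|\alpha\|^2 .$$
For a single-qubit measurement we refine each factor separately. The $u_i$ are then independent and centered under $p$, so
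$$\mathcal L=\mathbb E_p\Big[\bigotimes_i(1\oplus u_iu_i^\top)\Big]_\circ .\tag{2}$$

**Priors.** Put $\eta=12\varepsilon$. Call a covariance matrix $V$ *admissible* if, for $\alpha\sim\mathcal N(0,V)$,
$$\mathbb E\Delta_\alpha^2\preceq\eta^2\mathbb I,\qquad \operatorname{Tr}V\ge\eta^2/3,\qquad \|V\|\le\eta^23^{-N}.$$
Let $\mathcal G=\{\alpha:\|\Delta_\alpha\|\le3\eta,\ \|\alpha\|^2\ge\eta^2/4\}$.

**Lemma 5.1 (Valid Perturbations).** *For $\alpha\in\mathcal G$, $\rho_\alpha$ is an $\varepsilon$-far state. Uniformly over admissible $V$, $\Pr[\alpha\in\mathcal G]=1-o(1)$.*

*Proof.* On $\mathcal G$, positivity follows from $3\eta<1$. Also $\|\Delta_\alpha\|_1/d\ge\|\alpha\|^2/\|\Delta_\alpha\|\ge\varepsilon$.

We use [BBvH23, Theorem 1.2 and (1.10)]. It states that a centered Hermitian Gaussian $d\times d$ matrix $\Delta$ satisfies
$$\mathbb E\|\Delta\|\le2\sigma+C\sqrt{v\sigma}\,(\log d)^{3/4},$$
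where $C$ is universal, $\sigma^2=\|\mathbb E\Delta^2\|$ and $v^2=\sup_{\|M\|_F\le1}\mathbb E|\operatorname{Tr}\Delta M|^2$. Here $\sigma\le\eta$ and $v^2\le d\|V\|\le\eta^2(2/3)^N$, so $\mathbb E\|\Delta_\alpha\|\le(2+o(1))\eta$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\|\Delta_\alpha\|\le d\|V\|$. Finally, $\|\alpha\|^2$ has mean $\operatorname{Tr}V\in[\eta^2/3,\eta^2]$ and variance $2\operatorname{Tr}V^2\le2\eta^43^{-N}$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1.2, part 3.* Take the diagonal covariance $V_{QQ}=\eta^23^{|Q|}/10^N$, which is admissible. Every pure product state has $\|V\phi\|^2\le\eta^4/10^N$.

Let $f(\alpha)=\min\{1,(4-\|\Delta_\alpha\|/\eta)_+\}$. This function has compact support, equals one on $\mathcal G$, and is $(\sqrt d/\eta)$-Lipschitz. Use the prior whose density with respect to $\mathcal N(0,V)$ is proportional to $f^2$. Its normalizing constant is at least $1/2$, and it gives $\mathcal G$ mass $1-o(1)$. On its support $\|\Delta_\alpha\|\le4\eta\le1/2$, so $1+\langle\alpha,\phi\rangle\ge1/2$.

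After $t$ outcomes, the likelihood is proportional to $\prod_{j\le t}(1+\langle\alpha,\phi_j\rangle)$. Gaussian integration by parts expresses the posterior mean as
$$\bar\alpha_t=\mathbb E\Big[\sum_{j\le t}\frac{V\phi_j}{1+\langle\alpha,\phi_j\rangle}+\frac{2V\nabla f}{f}\ \Big|\ x_1,\dots,x_t\Big].$$
Given $\alpha$, the terms of the sum are martingale differences. Indeed, the denominator cancels the outcome density, and $\mathbb E_p\phi=0$ for whichever POVM is chosen. Jensen's inequality therefore gives
$$\mathbb E\|\bar\alpha_t\|^2\le\frac{8t\eta^4}{10^N}+\frac{16\|V\|^2d}{\eta^2}\le\frac{8t\eta^4}{10^N}+16\eta^2(2/9)^N .$$

Given the past, the next outcome has law $p_x(1+\langle\bar\alpha_t,\phi_x\rangle)$. Its $\chi^2$-divergence from $p$ is $\langle\bar\alpha_t,\mathcal L\bar\alpha_t\rangle\le\|\bar\alpha_t\|^2$. Put
$$B=n\eta^2/\sqrt{10}^N .$$
By the chain rule, the KL divergence between the transcript laws is at most $4B^2+16B$. If $B\le1/200$, Pinsker's inequality makes their total variation distance less than $1/4$. ∎

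**Non-adaptive schemes.** Fix the measurements and put $H=\sum_{t\le n}\mathcal L_t$. Let $\theta$ be a random parameter such that $V_\theta$ is always admissible, and let $\theta'$ be an independent copy. Define the positive semidefinite kernel
$$F(\theta,\theta')=\operatorname{Tr}(V_\theta HV_{\theta'}H).$$

**Lemma 5.2 (Truncated Second Moment).** *Suppose that $\|V_\theta^{1/2}HV_{\theta'}^{1/2}\|\le1/2$ always. Suppose also that some event $\Theta$, which may depend on $H$, satisfies*
$$\Pr[\Theta]\ge0.99,\qquad \mathbb E\big[\mathbb 1\{\theta,\theta'\in\Theta\}\,e^{F(\theta,\theta')}\big]\le1.05 .$$
*Draw $\theta$, then $\alpha\sim\mathcal N(0,V_\theta)$, and condition on $\alpha\in\mathcal G$. The resulting transcript law is within $1/4$ of the null law.*

*Proof.* For $\alpha,\alpha'\in\mathcal G$, the null expectation of the product of their likelihood ratios is
$$\prod_t(1+\langle\alpha,\mathcal L_t\alpha'\rangle)\le e^{\langle\alpha,H\alpha'\rangle}.$$
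Let $s_j$ be the singular values of $V_\theta^{1/2}HV_{\theta'}^{1/2}$. The unconditioned Gaussian average of the right side is $\prod_j(1-s_j^2)^{-1/2}\le e^{F(\theta,\theta')}$.

The event $\{\theta\in\Theta,\alpha\in\mathcal G\}$ has probability at least $0.98$. Conditioned on it, the mixture has $1+\chi^2\le1.05/0.98^2<1.1$, and hence total variation distance below $0.16$. Removing the conditioning on $\Theta$ adds at most $0.02$. ∎

### 5.2 Hard-instance Construction for Randomized Measurements

Set $\lambda=\frac1{100}\ln N$ and $a=\sqrt{\lambda/N}$. The parameter $\theta$ consists of a uniform integer $k\in[N/2,N)$ and uniform unit vectors $v_1,\dots,v_N\in\mathbb R^3$, all independent. Define
$$T_i=a\big(v_iv_i^\top-I/3\big)\mathbb 1\{i\le k\},\qquad V_\theta=\frac{\eta^2}{10^N}\Big[\bigotimes_i\big(1\oplus3(I+T_i)\big)\Big]_\circ .$$
Given $k$, the $T_i$ are independent and centered, with $\|T_i\|_F\le a$.

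Each $T_i$ is symmetric and traceless. Anticommutation of $X,Y,Z$ therefore gives $\mathbb E\Delta_\alpha^2=\eta^2(1-10^{-N})\mathbb I$ for every $\theta$. Also $\|V_\theta\|\le\eta^2(0.3(1+a))^N$. Thus $V_\theta$ is admissible.

A list $u=(u_1,\dots,u_N)$ of unit vectors describes a product basis. The role of its influence is played by
$$L_\theta(u)=\prod_i\big(1+0.9\,u_i^\top T_iu_i\big).$$

**Lemma 5.3 (Spread of Scales).** *For every $u$ and every $b\ge0$,*
$$\mathbb E\min\{1,b^2L_\theta(u)^2\}\le\frac{500\,b}{\lambda},\qquad \mathbb E\sqrt{L_\theta(u)}\le e^{-0.004\lambda}.$$

*Proof.* The variable $\langle u_i,v_i\rangle$ is uniform on $[-1,1]$. Hence the variables $y_i=0.9a(\langle u_i,v_i\rangle^2-1/3)$ are independent and centered, with $|y_i|\le a$ and variance $0.072a^2$.

Put $x_j=b\prod_{i\le j}(1+y_i)$, so that $x_k=bL_\theta(u)$. Then
$$\ln(1+x_{j+1})-\ln(1+x_j)=\ln\Big(1+\frac{x_j}{1+x_j}\,y_{j+1}\Big).$$
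We have $\ln(1+z)\le z-z^2/3$ for small $|z|$, and $x^2/(1+x)^2\ge\frac14\min\{1,x^2\}$ for $x\ge0$. Therefore
$$\mathbb E\ln(1+x_j)-\mathbb E\ln(1+x_{j+1})\ge0.006\,a^2\,\mathbb E\min\{1,x_j^2\}.$$
Over $0\le j<N$, the left sides sum to at most $\ln(1+b)\le b$. Since $k$ takes at least $N/3$ values, the first claim follows.

For small $|y|$ we have $\sqrt{1+y}\le1+y/2-y^2/9$. So $\mathbb E\sqrt{1+y_i}\le1-0.008a^2$, and $k\ge N/2$ gives the second claim. ∎

The next lemma reduces an arbitrary non-adaptive scheme to a list of bases with a bounded total budget. It is proved in Appendix B. As before, $B=n\eta^2/\sqrt{10}^N$.

**Lemma 5.4 (Reduction to Separate Bases).** *Fix $n$ single-qubit measurements with $B\le\lambda^{3/2}$. There exist a nonnegative positive semidefinite kernel $F_1(\theta,\theta')$, product bases $u^j$, and numbers $b_j\ge0$ with $\sum_jb_j\le B$, such that the following hold for*
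$$F_2(\theta,\theta')=\sum_jb_j^2\,L_\theta(u^j)L_{\theta'}(u^j).$$

1. *$\mathbb EF(\theta,\theta)\le B^2e^\lambda$.*
2. *$\Pr[F>2F_1+1/N]\le e^{-N^{0.9}}$ for independent $\theta,\theta'$.*
3. *$\mathbb E(F_1-F_2)_+\le N^{-1/6}$, both for independent $\theta,\theta'$ and for $\theta'=\theta$.*

*Proof of the lower bound in Theorem 1.1.* Suppose $B\le10^{-7}\lambda^{3/2}$, and fix the seed. We verify the hypotheses of Lemma 5.2. Since $\|H\|\le n$,
$$\|V_\theta^{1/2}HV_{\theta'}^{1/2}\|\le B\big(3(1+a)/\sqrt{10}\big)^N=o(1).$$

By subadditivity of $\min\{1,\cdot\}$ and Lemma 5.3,
$$\Pr[F_2(\theta,\theta)>0.001\lambda]\le\sum_j\mathbb E\min\Big\{1,\frac{b_j^2L_\theta(u^j)^2}{0.001\lambda}\Big\}\le\frac{500B}{\sqrt{0.001}\,\lambda^{3/2}}<0.002 .$$
Parts 1 and 3 of Lemma 5.4, with Markov's inequality, now show that
$$\Theta=\{\theta:F(\theta,\theta)\le\sqrt N,\ F_1(\theta,\theta)\le0.002\lambda\}$$
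has probability at least $0.99$. For $\theta,\theta'\in\Theta$, Cauchy–Schwarz gives $F\le\sqrt N$ and $2F_1\le0.004\lambda$.

For independent $\theta,\theta'$, the second bound of Lemma 5.3 gives
$$\mathbb E\min\{1,F_1\}\le\mathbb E\sqrt{F_2}+N^{-1/6}\le Be^{-0.008\lambda}+N^{-1/6}.$$
For $0\le x\le x_0$ we have $e^x\le1+e^{x_0}\min\{1,x\}$. Combining these facts with part 2 of Lemma 5.4,
$$\mathbb E\big[\mathbb 1\{\theta,\theta'\in\Theta\}e^F\big]\le e^{\sqrt N-N^{0.9}}+e^{1/N}\Big(1+2e^{0.004\lambda}\big(Be^{-0.008\lambda}+N^{-1/6}\big)\Big)=1+o(1).$$
Lemma 5.2 applies, and its prior does not depend on the seed. Hence every tester has $B>10^{-7}\lambda^{3/2}$, which is the claimed bound. ∎

### 5.3 Fixed Single-Qubit Measurements

Here the prior may depend on the measurements, as in [LA24b].

*Proof of the lower bound in Theorem 1.3.* By (2), $H$ is block diagonal, with one block for each nonempty support $S$. That block has dimension $3^{|S|}$ and trace $n$. Let $\Pi_S$ project onto its eigenvectors with eigenvalue at most $2n3^{-|S|}$. The rank of $\Pi_S$ is at least $3^{|S|}/2$. Set
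$$V=\frac{\eta^2}{28^N}\bigoplus_{S\neq\emptyset}9^{|S|}\Pi_S .$$
Then $\operatorname{Tr}V\ge\frac12\eta^2(1-28^{-N})$ and $\|V\|\le\eta^2(9/28)^N$. The matrix $\mathbb E\Delta_\alpha^2$ is monotone in $V$, so replacing each $\Pi_S$ by the identity shows that it is at most $\eta^2\mathbb I$. Thus $V$ is admissible. Moreover,
$$F=\operatorname{Tr}(VHVH)\le\frac{\eta^4}{28^{2N}}\sum_S3^{|S|}\,81^{|S|}\,\frac{4n^2}{9^{|S|}}\le\frac{4n^2\eta^4}{28^N}.$$
If $n\eta^2\le\sqrt{28}^N/10$, then $F\le0.04$ and $\|V^{1/2}HV^{1/2}\|\le\sqrt F\le0.2$. Lemma 5.2, with constant $\theta$, rules out a tester. ∎

## Conclusion

The copy complexity of single-qubit mixedness testing is now known up to constants for fixed, randomized and qubit-wise adaptive schemes. Pauli measurements are optimal in all three models. Two questions remain.

**Copy-wise adaptivity.** In this model the complexity lies between $\Omega(n_0)$ and $O(n_0\log N)$. The argument of Section 5.2 does not apply, because an adaptive tester might steer its bases toward the hidden tilt.

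**Running time.** $\mathtt{Scan}$ enumerates $d^{O(\log\log d)}$ weight vectors. It would be useful to attain the optimal copy counts in time polynomial in $d$ and $1/\varepsilon$.

## A Additional Proofs for the Upper Bounds

### A.1 The Influence Dichotomy

*Proof of Lemma 4.1.* If $L(P)>0$, draw $S$ with probability $3^{|S|}\alpha_P(S)^2/(AL(P))$ and set $\zeta(P)=\mathbb E\mathbf 1_S-0.9\cdot\mathbf 1$. Otherwise set $\zeta(P)=0$. By Jensen's inequality,
$$L_{w^t}(P)\ge L(P)\,e^{2\langle t,\zeta\rangle-\|t\|^2}=L(P)\,e^{\|\zeta\|^2-\|t-\zeta\|^2}.$$
Some grid point has $\|t-\zeta\|^2\le1/(4N)$. Since $\mathbb EL=1$, a second application of Jensen's inequality gives
$$\mathbb EL^*\ge\tfrac12\,\mathbb E\big[Le^{\|\zeta\|^2}\big]\ge\tfrac12\exp\mathbb E\big[L\|\zeta\|^2\big].\tag{3}$$

We bound the exponent from below by an entropy. Write $\operatorname{Ent}g=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$. Let $g\ge0$ be a nonzero function on a uniform three-point space. The inequality $\ln x\le x-1$ gives $\operatorname{Ent}g\le\operatorname{Var}g/\mathbb Eg$. Its values $g_1,g_2$ at two distinct points satisfy
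$$(g_1-g_2)^2\le2(g_1+g_2)(\sqrt{g_1}-\sqrt{g_2})^2\le6\,\mathbb Eg\,(\sqrt{g_1}-\sqrt{g_2})^2 .$$
Hence $\operatorname{Ent}g\le6\operatorname{Var}\sqrt g$. Entropy is subadditive over product measures [BLM13, Chapter 4], so
$$\operatorname{Ent}L\le\sum_i\mathbb E\operatorname{Ent}_iL\le6\sum_i\mathbb E\operatorname{Var}_i\sqrt L ,$$
where the subscript $i$ means that only $P_i$ is averaged.

The function
$$h_i(P)=\frac{10}A\sum_{S\not\ni i}3^{|S|}\alpha_P(S)^2=L(P)\big(1-10\zeta_i(P)\big)$$
does not depend on $P_i$. Therefore
$$\operatorname{Var}_i\sqrt L\le\mathbb E_i\big(\sqrt L-\sqrt{h_i}\big)^2\le100\,\mathbb E_i[L\zeta_i^2].$$
Summing over $i$ gives $\operatorname{Ent}L\le600\,\mathbb E[L\|\zeta\|^2]$.

Suppose (a) fails. Then (3) gives $\operatorname{Ent}L\le600\ln(2N^3)$. Since $x\ln x\ge-1$,
$$\mathbb E\big[L\,\mathbb 1\{L>2^J\}\big]\le\frac{\operatorname{Ent}L+1}{J\ln2}\le\frac12 .$$
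This proves the first half of (b). The second half follows from
$$N^3>\mathbb EL_{w^\circ}=\frac{1.5^N}A\sum_Q0.6^{|Q|}\alpha_Q^2 .\qquad∎$$

### A.2 The Null Tail

*Proof of Lemma 4.2.* From the first batch, form $g=\sum_{S\ne\emptyset}3^{|S|}\hat y_S\chi_S$. Then $W$ is the average of $g$ over $m$ fresh uniform points. The first batch $x_1,\dots,x_m$ gives
$$\hat y_S^2=\frac1m+\frac2{m^2}\sum_{j<l}\chi_S(x_j)\chi_S(x_l).$$
The products in this sum are centered and orthonormal as $(S,j,l)$ varies. Hence $\|g\|_{L^2}^2=\sum_S9^{|S|}\hat y_S^2$ has mean at most $10^N/m$ and variance at most $2\cdot82^N/m^2$.

Put $\sigma^2=2\cdot10^N/m$. Except with probability $2\cdot0.82^N$, we have $\|g\|_{L^2}\le\sigma$, and hence $|g|\le2^{N/2}\sigma$. Since $m\ge\sqrt{10}^N/2^J\ge4J2^N$, Bernstein's inequality on this event gives
$$\Pr\big[W\ge2\sigma\sqrt{J/m}\ \big|\ g\big]\le e^{-J}.$$
Finally, $2\sigma\sqrt{J/m}=2\sqrt{2J}\,\sqrt{10}^N/m<s\varepsilon^2/2$. ∎

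## B Reduction to Separate Bases

*Proof of Lemma 5.4.* By (2), there is a finitely supported measure $\omega$ on product bases, of total mass $B$, such that
$$\frac{\eta^2}{\sqrt{10}^N}H=\sum_u\omega(u)\Big[\bigotimes_i(1\oplus u_iu_i^\top)\Big]_\circ .$$
For a pair $u,u'$, write $c_i=\langle u_i,u_i'\rangle$, $x_i=u_i^\top T_iu_i'$ and $x_i'=u_i^\top T_i'u_i'$, where $T_i'$ belongs to $\theta'$. Then $|x_i|,|x_i'|\le a$. Restoring the identity coordinate adds a nonnegative term to the trace, so
$$F\le\sum_{u,u'}\omega(u)\omega(u')\prod_i\big(0.1+0.9(c_i+x_i)(c_i+x_i')\big).\tag{4}$$

**Part 1.** Take $\theta'=\theta$ and condition on $k$. The factors in (4) are independent, and each has mean at most $1+a^2$. Thus $\mathbb EF(\theta,\theta)\le B^2e^\lambda$.

**Part 2.** Put
$$\kappa_i=0.1+0.9c_i^2,\qquad g_i=0.9c_i/\kappa_i,\qquad e_i=0.09/\kappa_i^2 .$$
Then $|g_i|\le1.5$ and $e_i\le9$. The $i$-th factor in (4) equals
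$$\kappa_i\big[(1+g_ix_i)(1+g_ix_i')+e_ix_ix_i'\big].$$
Define $\kappa=\prod_i\kappa_i$, $r_\theta=\prod_i(1+g_ix_i)$, and
$$F_1(\theta,\theta')=\sum_{u,u'}\omega(u)\omega(u')\,\kappa(u,u')\,r_\theta(u,u')\,r_{\theta'}(u,u').$$
This kernel is nonnegative and positive semidefinite. The product in (4) is at most
$$\kappa\,r_\theta r_{\theta'}\exp\Big(\sum_ie_ix_ix_i'+O(Na^3)\Big),\qquad Na^3=o(1).$$
Given $k$ and $k'$, the summands are independent, centered, and bounded by $9a^2$. By Hoeffding's inequality, their sum exceeds $1/2$ with probability at most $\exp(-N/(648\lambda^2))$.

Outside that event, the product is at most $2\kappa r_\theta r_{\theta'}$. It is always at most $(1+a)^{2N}$. Hence
$$\mathbb E(F-2F_1)_+\le B^2\exp\big(2\sqrt{\lambda N}-N/(648\lambda^2)\big),$$
and Markov's inequality proves part 2.

**Part 3: continuity.** For a list $M=(M_i)$ of $3\times3$ matrices with $\|M_i\|_F\le1.5$, put $R_M(\theta)=\prod_i(1+\langle T_i,M_i\rangle)$, using the Frobenius inner product. Then $\mathbb ER_M^2\le e^{2.25\lambda}$, and the same bound holds for partial products, also conditionally on $k$.

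For two such lists, write $\|M-M'\|^2=\sum_i\|M_i-M_i'\|_F^2$. Condition on $k$, and let $R_j,R_j'$ be their partial products. The difference $R_j-R'_j$ is a martingale with increment
$$(R_{j-1}-R'_{j-1})\langle T_j,M_j\rangle+R'_{j-1}\langle T_j,M_j-M_j'\rangle .$$
Its second moment $\delta_j$ therefore satisfies
$$\delta_j\le(1+4.5a^2)\,\delta_{j-1}+2a^2e^{2.25\lambda}\|M_j-M_j'\|_F^2 .$$
So $\delta_N\le2a^2e^{7\lambda}\|M-M'\|^2$. By Cauchy–Schwarz, under any coupling of $\theta$ and $\theta'$,
$$\mathbb E\big|R_M(\theta)R_M(\theta')-R_{M'}(\theta)R_{M'}(\theta')\big|\le4ae^{6\lambda}\|M-M'\|.\tag{5}$$

The function $r_\theta(u,u')$ corresponds to the list $M(u,u')=(g_iu_iu_i'^\top)_i$, and $L_\theta(u)$ corresponds to $M(u,u)$. Define a pseudometric by
$$\operatorname{dist}(u,u')^2=\sum_i(1-c_i^2)=\tfrac12\sum_i\|u_iu_i^\top-u_i'u_i'^\top\|_F^2 .$$
Then $\kappa\le e^{-0.9\operatorname{dist}^2}$. We also have
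$$\|c_iu_i'/\kappa_i-u_i\|\le\sqrt{1-c_i^2}+|g_i|(1-c_i^2)\le2.5\sqrt{1-c_i^2}.$$
Consequently,
$$\|M(u,u')-M(u,u)\|\le2.25\operatorname{dist}(u,u'),\qquad \|M(u,u)-M(u',u')\|\le1.3\operatorname{dist}(u,u').\tag{6}$$

**Part 3: clustering.** Let $h=N^{1/4}$, and let $m(u)$ be the $\omega$-mass within distance $h$ of $u$. Process the support of $\omega$ in non-increasing order of $m(u)$. Assign a point to an existing center within distance $2h$, if there is one. Otherwise make it a new center, assigned to itself.

Call the centers $u^j$, and let $\omega_j$ be the mass assigned to $u^j$. The balls of radius $h$ around the centers are disjoint, so $\sum_jm(u^j)\le B$. Put $b_j=\sqrt{\omega_j\,m(u^j)}$. By Cauchy–Schwarz, $\sum_jb_j\le B$.

Pairs at distance greater than $h$ contribute at most $B^2e^{2.25\lambda-0.9\sqrt N}$ to $\mathbb EF_1$. For each remaining pair $(u,u')$, bound $\kappa$ by one and replace $r_\theta r_{\theta'}$ by $L_\theta(u^j)L_{\theta'}(u^j)$, where $u^j$ is the center of $u$. By (6), the two lists are within distance $5h$. By (5), the total expected absolute error is at most $20B^2ahe^{6\lambda}$.

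Every $u$ assigned to $u^j$ has $m(u)\le m(u^j)$, so the sum after replacement is at most $F_2$. Therefore
$$\mathbb E(F_1-F_2)_+\le B^2e^{2.25\lambda-0.9\sqrt N}+20B^2\sqrt\lambda\,N^{-0.19}\le N^{-1/6}.\qquad∎$$
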